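# Quotients of products and the limits of combinatorial minimum weight product problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider 0-1 problems in $n$ variables over which every linear function can be optimized in polynomial time. The objective is a product of $p\ge 0$ positive linear functions divided by a product of $r\ge1$ others, with non-negative coefficients and fixed $p,r$. Put $\theta=r(1-1/\max\{p,r\})$. We show that ratio $O(n^\theta)$ is achievable for all such problems, whereas for $0<\delta<\theta$ ratio $n^{\theta-\delta}$ is NP-hard for some of them. Thus the objective $(a^{\mathrm T}x)(b^{\mathrm T}x)/c^{\mathrm T}x$ has threshold $\sqrt n$. More generally, let $f$ be an efficiently computable function of a fixed number of weights that is Lipschitz on a logarithmic scale. Unless P = NP, it admits an approximation scheme on all such problems if and only if it is quasi-concave. In the oracle model we determine its best ratio up to a polylogarithmic factor.

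**Keywords** Multiplicative programming · Inapproximability · Quasi-concavity · List decoding

**Mathematics Subject Classification** 90C27 · 90C26 · 90C32 · 68Q17

## 1 Introduction

If linear functions can be optimized efficiently over $D\subseteq\{0,1\}^n$, then a ratio of two weights can be minimized exactly (Megiddo [15]). A product of two weights admits a fully polynomial time approximation scheme, or FPTAS (Kern and Woeginger [12]). Kern and Woeginger compare these two results and observe that their method tolerates some other objectives. Here we determine how far such results extend. In particular, the two cannot be combined: dividing the product by a third weight raises the best ratio from $1+\varepsilon$ to about $\sqrt n$.

Call a combinatorial problem *tractable* if each instance specifies a non-empty set $D\subseteq\{0,1\}^n$, and a maximizer of $w^{\mathrm T}x$ over $D$ can be found in polynomial time for every $w\in\mathbb Q^n$. Examples are spanning trees, perfect matchings and $s$–$t$ paths in acyclic digraphs. For a fixed function $f:\mathbb R^k_{>0}\to\mathbb R_{>0}$ we study

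$$z^*=\min\{f(Wx)\mid x\in D\},\tag{1.1}$$

where the input $W\in\mathbb Q_{\ge0}^{k\times n}$ satisfies $Wx>0$ on $D$. A solution $x\in D$ has *ratio* $\rho$ if $f(Wx)\le\rho z^*$. Our main result concerns the objective

$$\frac{(a_1^{\mathrm T}x)\cdots(a_p^{\mathrm T}x)}{(c_1^{\mathrm T}x)\cdots(c_r^{\mathrm T}x)}.\tag{1.2}$$

**Theorem 1.1** *Fix integers $p\ge0$ and $r\ge1$, and let $\theta=r(1-1/\max\{p,r\})$.*

(a) *For every tractable problem, (1.2) can be minimized with ratio $O(n^\theta)$ in polynomial time.*

(b) *For every $\delta$ with $0<\delta<\theta$ there is a tractable problem for which ratio $n^{\theta-\delta}$ is NP-hard, even with 0-1 weights and $a_1=\dots=a_p$.*

The exponent measures a failure of quasi-concavity. A finite set $\mathcal Y\subseteq\mathbb R^k_{>0}$ has *spread* at most $R$ if $y\le Ry'$ for all $y,y'\in\mathcal Y$. Define

$$\Gamma_f(R)=\sup\left\{\frac{\min_{y\in\mathcal Y}f(y)}{f(s)}\ \middle|\ \mathcal Y\text{ has spread at most }R,\ s\in\operatorname{conv}\mathcal Y\right\}$$

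and $\Gamma_f=\sup_R\Gamma_f(R)$. Then $\Gamma_f=1$ exactly when $f$ is quasi-concave.

We call $f$ *tame* if it can be evaluated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, and if for some constant $C$

$$f(y)\le t^Cf(y')\quad\text{whenever } t\ge1\text{ and } y'/t\le y\le ty'.\tag{1.3}$$

**Theorem 1.2** *Let $f$ be tame.*

(a) *Given a linear optimization oracle for $D$, ratio $(1+\varepsilon)\Gamma_f(n)$ is achievable in time polynomial in the input size and $1/\varepsilon$.*

(b) *For every constant $\rho$ with $1\le\rho<\Gamma_f$ there is a tractable problem for which ratio $\rho$ is NP-hard.*

(c) *Let $0<\varepsilon<1$, let the integer $L$ be sufficiently large in terms of $f$ and $\varepsilon$, and let $n\ge48kL$. Suppose a randomized algorithm accesses $D$ only through $T$ calls to a linear optimization oracle. Then on some instance it achieves ratio $(1-\varepsilon)\Gamma_f(n/(48kL))$ with probability at most $(T+1)n2^{-L}$.*

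So, unless P = NP, a tame objective has an approximation scheme on all tractable problems if and only if it is quasi-concave. For a sum of $j$ products of two weights we shall see that $\Gamma_f=j$. The FPTAS of [12] is the case $j=1$.

**Theorem 1.3** *Let $f(\alpha,\beta)=\prod_i\alpha_i^{p_i}/\prod_j\beta_j^{r_j}$ with positive rational exponents, and put $p=\sum p_i$ and $r=\sum r_j$. Then $\Gamma_f(R)=\Theta(R^\theta)$, where*

$$\theta=r-\max\Big\{\sum_j r_j\lambda_j\ \Big|\ \lambda\ge0,\ \sum_j\lambda_j\le1,\ p\lambda_j\le r_j\text{ for all }j\Big\}.\tag{1.4}$$

Section 2 proves the upper bounds and Theorem 1.3. Section 3 proves the lower bounds in Theorem 1.2, and Sect. 4 proves Theorem 1.1(b).

*Remark* The FPTAS of [12] was extended to classes of quasi-concave functions in [8, 16]. Berstein et al. [2] obtain constant ratios for monotone ray-concave functions with unary weights. Our algorithm uses the standard tools of this literature. More objectives have an FPTAS if one also assumes a pseudo-polynomial algorithm for the exact-weight problem [17].

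The closest lower bound that we know is due to Lee, Onn and Weismantel [13]. They hide a solution in a family defined by cardinalities, and obtain an oracle bound for one specially designed $f$, with quality measured by rank among the objective values. Section 3 generalizes their construction. Buchheim [4] gives oracle bounds for robust optimization. Maximum edge biclique is an instance of maximizing a product of two weights, and is hard to approximate within $n^{1-\delta}$ under the Small Set Expansion Hypothesis and NP ⊄ BPP [14]. Theorem 1.1 needs only P ≠ NP and covers all $p$ and $r$, but its hard problems are built for the purpose. The idea of turning oracle bounds into computational hardness by list decoding is due to Dobzinski and Vondrák [7], who used it for submodular maximization.

## 2 The algorithm

*Proof of Theorem 1.2(a)* For each row $i$ of $W$, guess an element $j_i$ of an optimal solution $x^*$ with largest weight $\mu_i=W_{ij_i}>0$. There are at most $n^k$ guesses. Let $D'$ consist of those $x\in D$ with $x_{j_i}=1$ for all $i$, and with $x_j=0$ whenever $W_{ij}>\mu_i$ for some $i$. Using large penalties, we can test $D'$ for emptiness and optimize over it. Since $\mu\le Wx\le n\mu$ on $D'$, the set $WD'$ has spread at most $n$.

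Cover $[\mu,n\mu]$ by $O((1+\eta^{-1}\log n)^k)$ boxes $[b,(1+\eta)b]$. For each box, find a point $\bar x\in\operatorname{conv}D'$ with $W\bar x$ in the box, if one exists, and write it as a convex combination of elements of $D'$. Both steps take polynomial time by the equivalence of optimization and separation [10, Chap. 6]. Return the best element found.

For the correct guess and the box containing $Wx^*$, one of these elements has value at most
$$\Gamma_f(n)f(W\bar x)\le\Gamma_f(n)(1+\eta)^Cz^*.$$
It suffices to take $\eta$, and the relative error in evaluating $f$, to be a small constant multiple of $\varepsilon$. □

*Proof of Theorem 1.3* Put $m_j=\max\{p,r_j\}$. As $\lambda_j\le1$, the last constraints in (1.4) may be written as $m_j\lambda_j\le r_j$.

*Upper bound.* Let $\mathcal Y$ have spread at most $R$. After scaling the coordinates, $s$ is the all-ones vector, so we must bound $g=\min_{\mathcal Y}f$. Let $t_j\ge1$ be the maximum of $\beta_j$ on $\mathcal Y$. Then $\beta_j\ge t_j/R$ on $\mathcal Y$. Put
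$$A=1+\sum_i\alpha_i,\qquad B=\prod_j(R/t_j)^{r_j}.$$
By averaging, some point of $\mathcal Y$ has $A\le k+1$. Hence $g=O(B)$.

Likewise, for each $j$ some point has $A\le(k+1)\beta_j$. At this point $1/(k+1)\le\beta_j\le t_j$, so
$$g=O\big(\beta_j^{\,p-r_j}B\,(t_j/R)^{r_j}\big)=O\big(BR^{-r_j}t_j^{m_j}\big).$$
Let $\lambda$ be optimal in (1.4). The geometric mean of our bounds, with weights $1-\sum\lambda_j$ and $\lambda_j$ respectively, gives
$$g=O\Big(R^\theta\prod_jt_j^{\,m_j\lambda_j-r_j}\Big)=O(R^\theta).$$

*Lower bound.* By linear programming duality there are $\tau\ge0$ and $v_j\in[0,1]$ with
$$\tau+m_jv_j\ge r_j,\qquad \tau+\sum_jr_jv_j=r-\theta.$$
Put $t_j=R^{v_j}$. For each $j$ define a point $y^j$ and a convex coefficient as follows, with all unspecified coordinates equal to 1.

- If $p\ge r_j$, set $\beta_j=R$ and all $\alpha_i=t_j$. The coefficient is $1/(kt_j)$.
- If $p<r_j$, set $\beta_j=R/t_j$. The coefficient is $1/k$.

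The all-ones vector receives the remaining coefficient. These points have spread at most $R$. They all have value at least $R^{-\tau}$, because $f(y^j)=R^{m_jv_j-r_j}$. Their convex combination has $\alpha_i\le2$ and $\beta_j\ge R/(kt_j)$, so its value is $O(R^{-\theta-\tau})$. □

If all exponents equal 1, the maximum in (1.4) is $r/\max\{p,r\}$. This proves Theorem 1.1(a).

In general, $\theta=0$ exactly when there is no denominator, or a single one with $r_1\ge p$. In these cases $f$ is quasi-concave, since a product of positive powers with exponent sum at most 1 is concave. For example, $(a^{\mathrm T}x)(b^{\mathrm T}x)/(c^{\mathrm T}x)^2$ has an FPTAS.

Finally, let $f=\alpha_1\beta_1+\dots+\alpha_j\beta_j$. The quasi-concave function $(\sum_l\sqrt{\alpha_l\beta_l})^2$ lies between $f$ and $jf$, so $\Gamma_f\le j$. For equality, let $y^l$ have $\alpha_l=\beta_l=1$ and all other coordinates close to 0, and take the barycenter of $y^1,\dots,y^j$.

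## 3 Hidden solutions

We identify 0-1 vectors with sets. Let the ground set consist of a fixed number of disjoint *blocks* $B_i$. The *type* of a set $X$ is the vector $(|X\cap B_i|)_i$. Each row of $W$ will be constant on each block, so the objective depends only on the type.

Fix a set $\mathcal Y$ of types, and call every set whose type is in $\mathcal Y$ a *decoy*. Let $Y$ be a random vector with values in $\mathcal Y$ and integral mean $s$, and put
$$u_i(t)=\mathbb E\min\{t,Y_i\}.$$
Given $w$, sort each block by non-increasing weight. Let $S_{i,t}$ consist of the first $t$ elements of $B_i$.

**Lemma 3.1** *If $H$ has type $s$ and $w(H)>w(X)$ for all decoys $X$, then $|H\cap S_{i,t}|>u_i(t)$ for some $i$ and $t$.*

*Proof* If $w_1\ge\dots\ge w_N$ are the weights in $B_i$, then every set $X$ satisfies
$$w(X\cap B_i)=\sum_{t<N}(w_t-w_{t+1})\,|X\cap S_{i,t}|+w_N|X\cap B_i|.$$
The random decoy $X=\bigcup_iS_{i,Y_i}$ has $\mathbb E|X\cap S_{i,t}|=u_i(t)$ and $\mathbb E|X\cap B_i|=s_i$. If the conclusion failed, we would therefore have $w(H)\le\mathbb E\,w(X)$. □

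Suppose that $\ell\le Y_i\le\ell'$ always holds. Then for $S\subseteq B_i$ and $H$ of type $s$,

$$|H\cap S|>u_i(|S|)\quad\Longrightarrow\quad|H\cap S|>\ell\ \text{ and }\ |S|<\ell'.\tag{3.1}$$

Indeed, $u_i(t)\ge\min\{t,\ell\}$ for all $t$, and $u_i(t)=s_i$ for $t\ge\ell'$.

*Proof of Theorem 1.2(c)* Put $R=n/(48kL)$. Choose $\mathcal Y_0$ and $s^0$ whose quotient in the definition of $\Gamma_f(R)$ exceeds $(1-\varepsilon/2)\Gamma_f(R)$. Divide coordinate $i$ by a rational $\mu_i>0$, chosen so that all coordinates come to lie in $[L,2LR]$. Translate the whole configuration by a vector in $[0,1)^k$ that moves $s^0$ to an integral point $s$. Let $\mathcal Y$ consist of all coordinatewise roundings, up or down, of the translated points of $\mathcal Y_0$.

Then $s\in\operatorname{conv}\mathcal Y$, which provides the random vector $Y$. Moreover, $\mathcal Y\subseteq[L,4LR]^k$, and translating and rounding have changed each coordinate by a factor of at most $1+2/L$.

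Take $k$ blocks of size $N=\lfloor n/k\rfloor\ge24LR$, and fix any remaining variables to 0. Row $i$ of $W$ is $\mu_i$ on $B_i$ and 0 elsewhere. Let $D$ consist of the decoys and one uniformly random set $H$ of type $s$. By (1.3), for large $L$ no decoy has ratio $(1-\varepsilon)\Gamma_f(R)$.

Fix $w$, $i$ and $t$, and suppose that $|H\cap S_{i,t}|>u_i(t)$. By (3.1), $t<N/6$. Since $\min\{t,y\}\ge6ty/N$ for $0\le t,y\le N/6$, we have $u_i(t)\ge 6ts_i/N$. Together with (3.1) this gives
$$|H\cap S_{i,t}|\ge j:=\lceil\max\{L,\,6ts_i/N\}\rceil.$$
This event has probability at most $\binom tj(s_i/N)^j\le(e/6)^j\le2^{-L}$. By Lemma 3.1, $H$ beats all decoys under $w$ with probability at most $n2^{-L}$.

Let the oracle return a best decoy, depending only on $w$, unless $H$ is strictly better. Fix the random bits of the algorithm and run it with best decoys as answers. Its queries and output are then independent of $H$. The true run differs from this one with probability at most $Tn2^{-L}$. The fixed output equals $H$ with probability at most $1/\binom N{s_1}\le2^{-L}$. Averaging over the random bits, and then fixing a worst $H$, proves the claim. □

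The bounds in (a) and (c) are close. Let $t\ge1$ and $R\ge2$, and translate a set of spread at most $tR$ by $2t-1$ times its vector of coordinatewise minima. The spread becomes at most $R$, and each coordinate changes by a factor of at most $2t$. Hence
$$\Gamma_f(tR)\le(2t)^{2C}\Gamma_f(R).$$
Taking $L$ to be a large multiple of $\log n$, we see that $\Gamma_f(n)$ is the best ratio for polynomially many oracle calls, up to a polylogarithmic factor.

To prove NP-hardness, we replace the random set by encodings $H_\sigma$ of truth assignments $\sigma\in\{0,1\}^\nu$, all of type $s$. For a 3-CNF formula $\varphi$ in $\nu$ variables let
$$D_\varphi=\{\text{decoys}\}\cup\{H_\sigma\mid\sigma\text{ satisfies }\varphi\}.$$
We may assume that $\nu$ exceeds any given constant.

**Lemma 3.2** *Suppose that the blocks, the set $\mathcal Y$ and the map $\sigma\mapsto H_\sigma$ are computable in time polynomial in $\nu$. Suppose also that, for every $i$ and $S\subseteq B_i$, one can compute in polynomial time a list containing all $\sigma$ with $|H_\sigma\cap S|>u_i(|S|)$. Then the sets $D_\varphi$ form a tractable problem. If $\rho\ge1$ and the value of every decoy exceeds $\rho$ times that of type $s$, then ratio $\rho$ is NP-hard.*

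*Proof* Given $w$, a best decoy is found among the polynomially many sets $\bigcup_iS_{i,y_i}$ with $y\in\mathcal Y$. By Lemma 3.1, every better $H_\sigma$ appears in the list of some $S_{i,t}$. We compute these lists, discard the assignments that violate $\varphi$, and return the best candidate.

A solution of ratio $\rho$ has type $s$ if and only if $\varphi$ is satisfiable. □

Our first encoding is the Parvaresh–Vardy code [18]. We include the short argument (cf. [11]).

**Lemma 3.3** *Fix $d$. For a prime $Q$ and integers $h,\nu\ge2$ there are sets $G_\sigma\subseteq\mathbb F_Q^{d+1}$ of size $Q$ with the following property. Given $S$ with $|S|<h^d$, one can list all $\sigma$ with $|G_\sigma\cap S|\ge dh\nu$. Encoding and listing take time polynomial in $Q$, $h$ and $\nu$.*

*Proof* Compute an irreducible $E\in\mathbb F_Q[X]$ of degree $\nu$ [19]. Put $g=\sum_l\sigma_lX^{l-1}$ and $g_j=g^{h^j}\bmod E$, and let
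$$G_\sigma=\{(\xi,g_0(\xi),\dots,g_{d-1}(\xi))\mid\xi\in\mathbb F_Q\}.$$
Linear algebra gives a non-zero polynomial $\Phi$ in $d$ variables, of degree less than $h$ in each, that vanishes on the projection of $S$ to its last $d$ coordinates.

If $|G_\sigma\cap S|\ge dh\nu$, then $\Phi(g_0,\dots,g_{d-1})$ has more roots than its degree allows, so it is zero. Hence $g$ is a root, in the field $\mathbb F_Q[X]/(E)$, of the non-zero polynomial $\Phi(T,T^h,\dots,T^{h^{d-1}})$. This polynomial has degree less than $h^d$, and its roots can be found deterministically within the stated time [1]. □

*Proof of Theorem 1.2(b)* By continuity there are a finite set $\mathcal Y_0\subseteq\mathbb Q_{>0}^k$ and a rational $s^0\in\operatorname{conv}\mathcal Y_0$ with $\min_{\mathcal Y_0}f>\rho f(s^0)$. Let $\kappa$ be a common denominator of all their coordinates, and let $c$ be an integer with $\kappa\mathcal Y_0\subseteq[1,c]^k$. Put
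$$h=2c\nu,\qquad L=2h\nu,\qquad\mathcal Y=L\kappa\mathcal Y_0,\qquad s=L\kappa s^0.$$
Then $\mathcal Y\subseteq[L,h^2]^k$.

Choose a prime $Q\in[h^2,2h^2]$ and use Lemma 3.3 with $d=2$. Each block is a copy of $\mathbb F_Q^3$, and $H_\sigma\cap B_i$ consists of the first $s_i$ points of $G_\sigma$. Row $i$ of $W$ is $1/(L\kappa)$ on $B_i$ and 0 elsewhere. By (3.1), Lemma 3.3 supplies the lists required in Lemma 3.2. □

## 4 Minimum weight quotient problems

The blocks just used are much larger than the decoys, which is too wasteful for a sharp exponent. We need sets of size $N^{1-1/m}$ in a block of size $N$ that can be recovered from any $S$ which they meet in somewhat more than $|S|^{1-1/m}$ points. For $m=2$ this is what Sudan's decoder for Reed–Solomon codes achieves [20]. For general $m$ we use hypersurfaces, and decode by passing a curve of low degree through $S$.

Fix $m\ge2$. Implied constants may depend on $m$. Let $q$ be prime, and let $\mathbb K$ be the algebraic closure of $\mathbb F_q$. Zero sets are taken in $\mathbb K^m$, and the degree of an algebraic set is the sum of the degrees of its components.

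We use the following theorem of Chistov [6] and Grigoriev [9]. For fixed $m$, the $\mathbb F_q$-irreducible components of the zero set of given polynomials over $\mathbb F_q$ can be computed deterministically, in time polynomial in $q$ and in the number and degrees of the polynomials. Each component is described by equations and by a generic point. From the generic point, linear algebra yields the polynomials up to a given degree that vanish on the component.

The next bound is due to Chardin and Philippon [5] (cf. [21, Theorem 2.6]). We give a proof because we need it in positive characteristic.

**Lemma 4.1** *Let $X$ be a union of $j$-dimensional components of the zero set of some polynomials of degree at most $\Delta$. Then the polynomials of degree at most $2m\Delta$ restrict to a space of functions on $X$ of dimension at least $\Delta^j\deg X$.*

*Proof* First consider a system of degree at most $\Delta$ in $c\le m$ variables, with an isolated zero $P$. We claim that some polynomial of degree at most $m\Delta$ vanishes at every other zero but not at $P$.

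Take generic linear combinations $F_1,\dots,F_c$ of the equations, so that $P$ is still isolated. Write
$$F_i(x)-F_i(y)=\sum_lA_{il}(x,y)(x_l-y_l),\qquad\deg A_{il}<\Delta,$$
and let $\mathcal O=\mathbb K[y]_P/(F_1,\dots,F_c)$. The element $\det A(P,y)$ generates the socle of this zero-dimensional complete intersection, so it is non-zero [3, Sect. 2.3]. For any other zero $P'$, Cramer's rule gives $\det A(P',y)\,(y_l-P'_l)=0$ in $\mathcal O$ for all $l$. Some $y_l-P'_l$ is a unit, so $\det A(P',y)=0$. Applying a suitable linear functional on $\mathcal O$ to $\det A(x,y)$ proves the claim.

Now choose generic coordinates. For generic $\xi\in\mathbb K^j$, the slice $(x_1,\dots,x_j)=\xi$ meets $X$ in $\deg X$ points, all isolated in the sliced zero set. By the claim, some $\deg X$ monomials of degree at most $m\Delta$ in the remaining variables are independent on these points. There are finitely many sets of such monomials, so one set works for a Zariski dense set of $\xi$. Multiply its members by all monomials in $x_1,\dots,x_j$ with exponents below $\Delta$. The resulting $\Delta^j\deg X$ polynomials are independent on $X$. □

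The next lemma is an algorithmic form of degree reduction. Related existence results were proved by Walsh [21].

**Lemma 4.2** *Given a non-empty $S\subseteq\mathbb F_q^m$, one can compute in time polynomial in $q$ a family of $\mathbb F_q$-irreducible curves that covers $S$ and has total degree $O(|S|^{1-1/m})$.*

*Proof* Put $\Delta_i=(2m)^i\lceil|S|^{1/m}\rceil$. Let $Z_i$ be the common zero set of all polynomials of degree at most $\Delta_i$ that vanish on $S$. These polynomials have a basis over $\mathbb F_q$.

We maintain a list of $\mathbb F_q$-irreducible sets of dimension at least 2, starting with $\mathbb K^m$. Round $i=0,1,\dots$ proceeds as follows.

1. While some member $V$ is not contained in $Z_i$, choose $F$ over $\mathbb F_q$, of degree at most $\Delta_i$, that vanishes on $S$ but not on $V$. Replace $V$ by the $\mathbb F_q$-components of $V\cap\{F=0\}$. These have dimension $\dim V-1$. If they are curves, move them to the output.
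2. Delete duplicates, and members that are contained in other members.

After round $i$ all members lie in $Z_i$, and together with the output curves they cover $Z_i$. So the members are exactly the $\mathbb F_q$-components of $Z_i$ of dimension at least 2. Once $\Delta_i\ge|S|$, products of linear polynomials show that $Z_i=S$. The list is then empty and the curves cover $S$.

Every set arises through fewer than $m$ successive decompositions, using polynomials of degree $O(|S|)$. Hence the running time is polynomial.

For $j\ge2$, let $e_{i,j}$ be $\Delta_i^j$ times the total degree of the $j$-dimensional members after round $i$. Let $e_{i,1}$ be $\Delta_i$ times the total degree of the curves output in round $i$. By Bézout's inequality, a replacement in round $i$ does not increase the sum of $\Delta_i^{\dim V}\deg V$, where output curves are included. In particular, $e_{0,j}\le\Delta_0^m=O(|S|)$.

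For $i\ge1$, let $X$ be the union of the $j$-dimensional members that are present at the start of round $i$ and are not replaced. It consists of components of $Z_{i-1}$ and lies in $Z_i$. So every polynomial of degree at most $\Delta_i$ that vanishes on $S$ also vanishes on $X$. Lemma 4.1 therefore gives $\Delta_{i-1}^j\deg X\le|S|$. All other sets counted in $e_{i,j}$ descend from members of higher dimension. Thus
$$e_{i,j}\le(2m)^m\Big(|S|+\sum_{j'>j}e_{i-1,j'}\Big).$$
Downward induction on $j$ yields $e_{i,j}=O(|S|)$, uniformly in $i$. The curves have total degree $\sum_ie_{i,1}/\Delta_i=O(|S|/\Delta_0)$, as required. □

For $\sigma\in\{0,1\}^\nu$ define
$$\psi_l=\sum_{t=1}^{m-1}x_t^{\,l+t},\qquad F_\sigma=x_m-\sum_{l=1}^\nu\sigma_l\psi_l,\qquad M_\sigma=\{x\in\mathbb F_q^m\mid F_\sigma(x)=0\}.$$
Note that $|M_\sigma|=q^{m-1}$.

**Lemma 4.3** *There is an integer $K_0\ge1$, depending only on $m$, such that for every $S\subseteq\mathbb F_q^m$ one can list all $\sigma$ with $|M_\sigma\cap S|>K_0\nu|S|^{1-1/m}$ in time polynomial in $q$ and $\nu$.*

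*Proof* Compute the curves of Lemma 4.2. Since $\deg F_\sigma\le\nu+m$, Bézout's inequality shows that, for suitable $K_0$, each $F_\sigma$ in question vanishes on one of them.

For a given curve, the vectors $\sigma\in\mathbb F_q^\nu$ for which $F_\sigma$ vanishes on it form an affine space, which we can compute. We show that this space, if non-empty, has dimension at most $m^2$. Its elements can then be enumerated.

Pass to an absolutely irreducible component of the curve. There $x_m$ is a polynomial in the other coordinates, so one of $x_1,\dots,x_{m-1}$ is non-constant. It has a pole at some place of the function field. Let $v_t$ be the pole order of $x_t$ at this place, with $v_t=0$ if there is no pole. The numbers
$$\pi_l=\max_{t<m}\,(l+t)v_t$$
are positive and strictly increasing in $l$.

For $t\ne t'$ with $v_t,v_{t'}>0$, the equation $(l+t)v_t=(l+t')v_{t'}$ holds for at most one $l$. So for all but at most $m^2$ indices $l$ the maximum is attained only once, and $\psi_l$ has pole order exactly $\pi_l$. These $\psi_l$ are linearly independent on the curve, which proves the dimension bound. □

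*Proof of Theorem 1.1(b)* If $p>r$, put $m=p$. Otherwise $\theta=r-1$, and we choose $m\ge2$ with $r/m<\delta$. Let $d\ge3$ be a constant, to be fixed at the end.

*The instance.* Choose primes $q\in[\nu^d,2\nu^d]$ and $Q\in[8d\nu^2,16d\nu^2]$, and put
$$h=2\nu,\quad N=q^m,\quad M=q^{m-1},\quad K=K_0\nu,\quad T=(rK)^m.$$
The blocks are $B_0=\mathbb F_Q^{d+1}$ and $r$ copies $B_1,\dots,B_r$ of $\mathbb F_q^m$. Since $m\ge2$,
$$n=Q^{d+1}+rN=O(\nu^{dm+2}).\tag{4.1}$$
Every $a_i$ is the incidence vector of $B_0$, and $c_j$ is that of $B_j$. The set $H_\sigma$ equals $G_\sigma$ in $B_0$ and $M_\sigma$ in each other block, so its type is $s=(Q,M,\dots,M)$. Let $\mathcal Y$ consist of all types with positive entries and
$$\frac{y_0^{\,p}}{y_1\cdots y_r}\ \ge\ \gamma:=\begin{cases}T^{-r}&\text{if }p>r,\\ T^{-r}/N&\text{if }p\le r.\end{cases}$$

*The random type.* The function
$$u(t)=\min\{t,\ Kt^{1-1/m},\ M\}$$
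is concave and non-decreasing, with $u(0)=0$, $u(1)=1$ and $u(N)=M$. So the rule $\Pr[Y_j\ge t]=u(t)-u(t-1)$ defines a distribution on $\{1,\dots,N\}$, which we use for $j=1,\dots,r$. It satisfies $u_j(t)=u(t)$ and $\mathbb EY_j=M$. By concavity,
$$\Pr[Y_j\ge t]\le u(t)/t\le Kt^{-1/m}.\tag{4.2}$$

In particular, each event $Y_j\ge T$ has probability at most $1/r$. We couple $Y_1,\dots,Y_r$ so that these events are disjoint. Then
$$Y_1\cdots Y_r\le T^r\max_{j\ge1}Y_j.\tag{4.3}$$

Let $U=\lceil\max_{j\ge1}Y_j^{1/m}\rceil$, so that $1\le U\le q$. From (4.2) and $t^{1/m}-(t-1)^{1/m}\le t^{1/m-1}$ we obtain
$$\mathbb EU\le1+rK\sum_{t=1}^N\frac1t=O(\nu\log\nu).$$
For large $\nu$ this is at most $Q/2$. Put $Y_0=U+U'$, where $U'$ is a random rounding of $Q-\mathbb EU$ to an adjacent integer with the same mean. Then $\mathbb EY_0=Q$ and, for large $\nu$,
$$dh\nu\le Q/2\le Y_0\le q+Q\le h^d\le|B_0|.\tag{4.4}$$

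If $p>r$, then $Y_0^p\ge U^m\ge\max_{j\ge1}Y_j$. If $p\le r$, then $Y_0^p\ge1$ and $\max_{j\ge1}Y_j\le N$. In both cases (4.3) shows that $Y\in\mathcal Y$, and by construction $\mathbb EY=s$.

*Tractability.* In block $B_0$, the lists required by Lemma 3.2 are supplied by Lemma 3.3, in view of (3.1) and (4.4). In any other block, $|M_\sigma\cap S|$ exceeds neither $|S|$ nor $M$. So if it exceeds $u(|S|)$, it exceeds $K|S|^{1-1/m}$, and Lemma 4.3 applies.

*The gap.* Every decoy has value at least $\gamma$, whereas $H_\sigma$ has value $Q^p/M^r$. The quotient is $\Omega(\nu^g)$, where
$$g=\begin{cases}d(m-1)r-mr-2p&\text{if }p>r,\\ d(m-1)r-dm-mr-2p&\text{if }p\le r.\end{cases}$$
As $d\to\infty$, the number $g/(dm+2)$ tends to $\theta$ in the first case and to $\theta-r/m$ in the second. Fix $d$ so that it exceeds $\theta-\delta$. By (4.1), the quotient exceeds $n^{\theta-\delta}$ for large $\nu$, and Lemma 3.2 completes the proof. □

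Two questions remain open. For the general exponents of Theorem 1.3, we have shown $n^\theta$ to be optimal, up to logarithmic factors, only in the oracle model. A matching NP-hardness result by our method would require an analogue of Lemma 4.3 for exponents other than $1-1/m$. Also, our polytopes $\operatorname{conv}D_\varphi$ come with polynomial optimization and separation algorithms, which is all that [12] requires, but not with short linear descriptions. We do not know whether Theorem 1.1(b) holds for 0-1 polytopes given by an explicit list of inequalities.
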